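# When are two Jarratt-type methods the same?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative formulas for nonlinear equations in Banach spaces that are built with constant coefficients from values of $F$ and $F'$ and from linear solves with combinations of Jacobians. We give an exact test of whether two such formulas define the same method. For rational coefficients it runs in polynomial time. Within this class, every method has a formula that simultaneously minimizes the numbers of function values, Jacobians, factorizations and solves, and every method factors uniquely into indecomposable ones under composition. Exactly one method of the class attains order six with two function values, two Jacobians and three solves.

**Key words:** Jarratt-type method, Banach space, equivalence of methods, minimal realization.

**2020 Mathematics Subject Classification:** 65J15, 65H10, 65Y20.

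## 1. Introduction

Consider the equation
$$F(x)=0,$$
where $F:\Omega\subset\mathcal B_1\to\mathcal B_2$ is a Fréchet differentiable map between real Banach spaces. Write $x$ for the current iterate and $x^+$ for the next one, and put
$$u=F'(x)^{-1}F(x),\qquad y=x-\tfrac23u,\qquad A=\tfrac12\big(3F'(y)-F'(x)\big).$$
The paper [1] compares radii of convergence for two methods based on Jarratt's step [10]. In this notation they are
$$x^+=x-\tfrac12u-\tfrac12A^{-1}\big(F(x)+2F(y)\big)\tag{1}$$
and the method of [7],
$$z=x-\tfrac14A^{-1}\big(3F'(y)+F'(x)\big)u,\qquad x^+=z-A^{-1}F(z).\tag{2}$$

Both are presented there as methods of order six. For $F(x)=x$, however, (1) gives $x^+=-x/3$. The intended formula (compare [8]) appears to be
$$\hat z=x-\tfrac12u-\tfrac12A^{-1}F(x),\qquad x^+=x-\tfrac12u-\tfrac12A^{-1}\big(F(x)+2F(\hat z)\big).\tag{3}$$
But $(3F'(y)+F'(x))u=2Au+2F(x)$, so $\hat z=z$, and (3) produces the same iterates as (2). After this correction, the two methods being compared are one method. How can such a coincidence be recognized in general, and was this one accidental?

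Rediscoveries of particular methods have been identified case by case [5], [14]. The automatic test of [16] concerns algorithms that are linear in their states and oracle outputs, and does not handle inverses of Jacobians. The recent results [4], [6] bound the order for a given number of evaluations, but do not compare formulas. We know of no general equivalence test for Jarratt-type methods.

We treat the class of constant-coefficient formulas defined in Section 2. Theorem 1 decides when two formulas give the same method. Theorem 2 finds the cheapest formula for a method. Theorem 3 shows that a method can be split into indecomposable steps in only one way. Theorem 4 shows that the coincidence of (2) and (3) is forced by their order and cost.

We borrow two ideas. Merging stages and deleting unused ones is familiar for Runge–Kutta methods [3], [9, Section IV.12]. Reduction by invariant subspaces comes from the realization theory of Kalman [11] and Schützenberger [15]. Here the two must be interlocked: which Jacobians are independent depends on which points coincide, and that depends in turn on identities between Jacobian expressions.

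The theorems are proved in Section 2 and applied to (1)–(3) in Section 3.

## 2. Equivalence of methods

For a row $\lambda\in\mathbb R^s$ and vectors $v_1,\dots,v_s$, write $v(\lambda)=\sum_j\lambda_jv_j$. Let $e_j$ be the unit rows, $L_j=\operatorname{span}(e_1,\dots,e_j)$ and $L_0=\{0\}$.

A *scheme with $s$ solves* consists of a row $\omega$, a finite set $\Theta$ of rows, and for each $\theta\in\Theta$ a real $s\times s$ matrix $M_\theta$ and a column $b_\theta$, not both zero. We require:

**(a1)** Each $M_\theta$ is lower triangular. The $j$th rows of $M_\theta$ and $b_\theta$ vanish unless $\theta\in L_{j-1}$.

**(a2)** $\sum_\theta M_\theta=I$.

The unknowns $v_1,\dots,v_s\in\mathcal B_1$ are found successively from
$$\sum_{\theta\in\Theta}\Big[F'\big(x+v(\theta)\big)\,v(\lambda M_\theta)+(\lambda b_\theta)\,F\big(x+v(\theta)\big)\Big]=0\tag{4}$$
for $\lambda=e_1,\dots,e_s$, and the output is $x^+=x+v(\omega)$. The $j$th equation is linear in $v_j$, with operator
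$$A_j=\sum_\theta (M_\theta)_{jj}\,F'\big(x+v(\theta)\big).$$
The scheme is *defined at* $(F,x)$ if its evaluation points lie in $\Omega$ and all $A_j$ are invertible. Then (4) holds for every $\lambda$.

This covers every formula whose points are $x$ plus constant combinations of the results of earlier solves, and in which each solve has the following form. Its operator is a combination of Jacobians with nonzero coefficient sum. Its right-hand side is a combination of function values and of Jacobians applied to earlier results. Indeed, for such a formula $\sum M_\theta$ is lower triangular and invertible, and multiplying the system by its inverse gives (a2).

A scheme has four *costs*:

- function values: the number of $\theta$ with $b_\theta\ne0$;
- Jacobians: the number of $\theta$ with $M_\theta\neq0$;
- factorizations: the number of distinct families $((M_\theta)_{jj})_{\theta\in\Theta}$, $1\le j\le s$;
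- solves: the number $s$.

Two schemes can be *juxtaposed*, that is, run from the same $x$ as one scheme with $s+s'$ solves.

A *test problem* is a polynomial map $F:\mathbb R^d\to\mathbb R^d$ with a zero $x_*$ at which $F'$ is invertible. At $x=x_*$ we have $v_j=0$ and $A_j=F'(x_*)$. Thus every scheme is defined near $x_*$, and its unknowns are rational functions of $x$.

For a partition $\Pi$ of $\Theta$ and a class $C\in\Pi$, put $M_C=\sum_{\theta\in C}M_\theta$ and $b_C=\sum_{\theta\in C}b_\theta$. Let $K(\Pi)$ be the space of rows that annihilate all columns
$$M_{C_1}\cdots M_{C_r}b_{C_0},\qquad r\ge0,\quad C_0,\dots,C_r\in\Pi.\tag{5}$$
It suffices to take $r\le s-1$, since the span of the columns with at most $r$ matrix factors grows strictly until it stabilizes.

Our test is the following *merging procedure*. Start with the partition into singletons. Replace $\Pi$ by the partition of $\Theta$ into classes modulo $K(\Pi)$, and repeat. Coarsening $\Pi$ can only enlarge $K(\Pi)$, so the partitions become coarser and stabilize within $|\Theta|$ rounds. Denote the final space by $K$. Then $\theta$ and $\theta'$ lie in the same final class exactly when $\theta-\theta'\in K$.

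**Theorem 1.** *For a scheme with $s\geq1$ solves and a row $\lambda$, the following are equivalent:*

(i) *$\lambda\in K$;*

(ii) *$v(\lambda)=0$ at every $(F,x)$, in any Banach spaces, at which the scheme is defined;*

(iii) *$v(\lambda)=0$ near $x_*$ for every test problem in $\mathbb R^s$.*

*In particular, if two schemes with $s$ and $s'$ solves agree near the zero of every test problem in $\mathbb R^{s+s'}$, then they agree wherever both are defined. For rational coefficients, agreement is decidable in deterministic polynomial time.*

**Proof.** Let $\Pi$ be any partition. Suppose that linear operators $J_C$ and vectors $f_C,\tilde v_j$ satisfy
$$\sum_{C\in\Pi}\big[J_C\,\tilde v(\mu M_C)+(\mu b_C)f_C\big]=0\quad\text{for all rows }\mu,\tag{6}$$
and that each $\tilde A_j=\sum_C(M_C)_{jj}J_C$ is invertible. We claim that
$$\tilde v(\mu)=0\quad\text{for all }\mu\in K(\Pi).\tag{7}$$
We prove this on $K(\Pi)\cap L_j$ by induction on $j$. For $\mu$ in this space,
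$$\mu b_C=0,\qquad \mu M_C-(M_C)_{jj}\,\mu\in K(\Pi)\cap L_{j-1}.$$
By the induction hypothesis, (6) becomes $\tilde A_j\tilde v(\mu)=0$. This proves (7).

(i)⇒(ii). If the points $x+v(\theta)$ are constant on each class of $\Pi$, then (4) has the form (6). By (7), $v$ vanishes on $K(\Pi)$, so the points are also constant on each class of the next partition. Starting from singletons, we conclude that $v$ vanishes on $K$.

The implication (ii)⇒(iii) is immediate.

(iii)⇒(i). Let $\Pi$ be the final partition and suppose that $\lambda\notin K$. Regard $s\times s$ matrices $J_C=I-T_C$ and vectors $f_C\in\mathbb R^s$ as free data. The solution $\tilde v$ of (6) is a rational function of these data. By (a2),
$$\tilde v(\mu)=\sum_CT_C\,\tilde v(\mu M_C)-\sum_C(\mu b_C)f_C.\tag{8}$$

We show that $\tilde v(\mu)$ is not identically zero when $\mu\notin K$. Choose $r\le s-1$ and classes such that $\gamma=\mu M_{C_1}\cdots M_{C_r}b_{C_0}\ne0$. For $i=1,\dots,r$, set the $(i,i+1)$ entry of $T_{C_i}$ equal to $1$. Set entry $r+1$ of $f_{C_0}$ equal to $1$, and set all other data equal to zero. The $T_C$ are strictly upper triangular, so the $\tilde A_j$ are invertible and iteration of (8) terminates. It gives $-\gamma$ as the first entry of $\tilde v(\mu)$.

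Choose a representative $\theta_C$ of each class. Finitely many nonzero rational functions are simultaneously defined and nonzero at some point. Hence there are data for which all $\tilde A_j$ are invertible, $\tilde v(\lambda)\ne0$, and the points $p_C=\tilde v(\theta_C)$ are distinct. By (7), $\tilde v(\theta)=p_C$ for every $\theta\in C$.

Take a further point $x_*$. Hermite interpolation gives a polynomial map with
$$F(p_C)=f_C,\qquad F'(p_C)=J_C,\qquad F(x_*)=0,\qquad F'(x_*)=I.$$
Run the scheme from $x=0$. If $v_i=\tilde v_i$ for $i<j$, then by (a1) the $j$th equations of (4) and (6) coincide, so $v_j=\tilde v_j$. Thus $v(\lambda)$ is a nonzero rational function of $x$. It cannot vanish on a neighborhood of $x_*$, and (iii) fails.

To compare two schemes, juxtapose them and take $\lambda=(\omega,-\omega')$.

In each round of the procedure, a basis for the span of (5) is found by starting from the $b_C$, multiplying the columns kept so far by the $M_C$, and keeping those that are independent. At most $s$ columns are kept. Each is a product of at most $s$ sums of input arrays, so it has polynomial bit length. There are at most $|\Theta|$ rounds. ∎

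We now separate a method from its formulas. Call an expression $v(\lambda)$ of any scheme a *correction*. Identify two corrections if they agree near $x_*$ for all test problems. By Theorem 1, they then agree wherever both schemes are defined. Juxtaposition makes the corrections a vector space $\mathcal X$. A *method* is a map $\Phi=x+w$ with $w\in\mathcal X$.

For $w=v(\lambda)$ and $h\in\mathcal X$, define
$$D_hw=\sum_{\theta:\ v(\theta)=h}v(\lambda M_\theta),\qquad \beta_h(w)=\sum_{\theta:\ v(\theta)=h}\lambda b_\theta.\tag{9}$$
These do not depend on the representation of $w$. By juxtaposition, it suffices to check that they vanish when $v(\lambda)=0$. By Theorem 1 we then have $\lambda\in K$, and the range of summation is empty or a final class $C$. Since $\lambda M_C\in K$ and $\lambda b_C=0$, both sums vanish.

Thus $D_h$ and $\beta_h$ are linear maps on $\mathcal X$. By (a2) and (4),
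$$\sum_hD_hw=w,\qquad \sum_h\big[F'(x+h)D_hw+\beta_h(w)F(x+h)\big]=0.\tag{10}$$

Call $h$ a *node* of $w$ if $D_hw\ne0$ or $\beta_h(w)\neq0$. The nodes of a subspace are the nodes of its elements. A subspace is *saturated* if it contains its nodes and is invariant under all $D_h$. Intersections of saturated subspaces are saturated, so there is a smallest one containing $w$. We denote it by $U(w)$.

**Theorem 2.** *The least number of solves in a scheme for $\Phi=x+w$ is $\dim U(w)$. Every scheme attaining this number, called minimal, has the following properties:*

(i) *its unknowns form a basis of $U(w)$, and its equations are the second identity of (10) for these basis elements;*

(ii) *it also has the fewest function values, Jacobians and factorizations among all schemes for $\Phi$;*

(iii) *it is defined wherever any scheme for $\Phi$ is defined.*

*From a scheme with rational coefficients, a minimal one can be computed in polynomial time.*

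**Proof.** Write $U=U(w)$ and let $S$ be any scheme for $\Phi$. Put
$$V_j=\operatorname{span}(v_1,\dots,v_j)\subset\mathcal X,\qquad \alpha_j(h)=\sum_{\theta:\ v(\theta)=h}(M_\theta)_{jj}.$$
By (a1), the nodes of $V_j$ lie in $V_{j-1}$, and $D_hv_j-\alpha_j(h)v_j\in V_{j-1}$. Hence each $V_j$ is saturated. It follows that $U\subset V_s$ and $s\ge\dim U$.

Let $U_j=U\cap V_j$ and $J=\{j:U_j\ne U_{j-1}\}$. For $j\in J$ choose $g_j\in U_j\cap(v_j+V_{j-1})$. These elements form a basis of $U$. The nodes of $g_j$ lie in $U_{j-1}$, and
$$D_hg_j-\alpha_j(h)g_j\in U_{j-1}.\tag{11}$$
So the equations (10) for the $g_j$ form a scheme satisfying (a1) and (a2). Its solution near $x_*$ is unique, so its unknowns are the $g_j$. It computes $w$ with $\dim U$ solves. Moreover, (11) gives the following identity in indeterminates $t_h$:
$$\Delta_\Phi(t):=\det\Big(\sum_ht_hD_h|_U\Big)=\prod_{j\in J}\Big(\sum_h\alpha_j(h)t_h\Big).\tag{12}$$

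Now let $S_0$ be any minimal scheme. The span of its unknowns contains $U$, so they form a basis of $U$. Each sum in (9) then has at most one term. Thus the arrays of $S_0$ are the matrices of $D_h|_U$ and $\beta_h|_U$, which proves (i).

It follows that $S_0$ evaluates $F(x+h)$ exactly when $\beta_h|_U\ne0$, and $F'(x+h)$ exactly when $D_h|_U\ne0$. Formula (9), applied to $S$, shows that $S$ makes each of these evaluations too. The operators inverted by $S_0$ correspond to the linear factors of $\Delta_\Phi$, normalized to have coefficient sum $1$. By (12) and unique factorization of polynomials, each of them is inverted by $S$. This proves (ii).

If $S$ is defined at $(F,x)$, then by Theorem 1 every element of $V_s$ has a well-defined value there, and these values satisfy (10). They therefore solve the equations of $S_0$ successively. The evaluation points and operators of $S_0$ are among those of $S$, and (iii) follows.

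For the computation, identify $V_s$ with $\mathbb R^s/K$ and start a list with $\omega$. For each listed row $\lambda$ and each final class $C$, consider $\lambda M_C$. Consider also $\theta_C$ if $\lambda M_C\notin K$ or $\lambda b_C\ne0$. Add a row to the list whenever it enlarges the span modulo $K$. After at most $s$ additions, the list spans $U$. Each listed row is an input row times at most $s$ matrices $M_C$, so its bit length is polynomial. Gaussian elimination then gives the $g_j$ and their equations. ∎

Two facts about a minimal scheme with $s\ge1$ will be needed. Its nodes lie in the saturated space $V_{s-1}$, and its first equation gives $D_0v_1=v_1$. Hence
$$\dim U(h)<\dim U(w)\quad\text{for every node $h$ of }U(w),\tag{13}$$
$$0\text{ is a node of }U(w)\quad\text{if }w\ne0.\tag{14}$$

Call a method *prime* if it is not the identity and is not a composition of two methods different from the identity.

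**Theorem 3.** *A composition of methods is a method, and each of the four minimal costs is additive under composition. Every method other than the identity is a composition of prime methods in exactly one way, including the order of the factors.*

**Proof.** Let $\Phi=x+w$ and $\Psi=x+g$. Then $\Psi\circ\Phi=x+k$ with $k=w+g\circ\Phi$. Run a minimal scheme for $\Phi$ and then a minimal scheme for $\Psi$. The result is a scheme for $\Psi\circ\Phi$ whose set $\Theta$ consists of rows $(\theta,0)$ from the first scheme and rows $(\omega,\theta')$ from the second. These rows are distinct, because $w$ is not a node of $U(w)$ by (13).

Both minimal schemes have $K=0$. For each of them, the columns (5) for the partition into singletons therefore span the whole space. These columns, padded with zeros, occur among those of the composite scheme. So its merging procedure stops at once with $K=0$, and its unknowns are independent by Theorem 1.

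In particular, $g\circ\Phi\in U(w)$ only if $g=0$. Hence the linear map $g\mapsto g\circ\Phi$ is injective on $\mathcal X$. Now (9) gives, for all $g,h\in\mathcal X$,
$$D_{w+h\circ\Phi}(g\circ\Phi)=(D_hg)\circ\Phi,\qquad \beta_{w+h\circ\Phi}(g\circ\Phi)=\beta_h(g),\tag{15}$$
and every node of $g\circ\Phi$ has the form $w+h\circ\Phi$. No node of $U(w)$ has this form.

We claim that
$$U(k)=U(w)\oplus\big(U(g)\circ\Phi\big).\tag{16}$$
The right side is saturated and contains $k$. Conversely, the sum of $D_hk$ over the nodes $h$ of $U(w)$ equals $w$. So $U(k)$ contains $U(w)$ and $g\circ\Phi$. By (15), the space $\{f\in\mathcal X:f\circ\Phi\in U(k)\}$ is saturated, so it contains $U(g)$. This proves (16). The composite scheme is therefore minimal. Its two parts have disjoint nodes, so all four costs add.

Additivity of the number of solves gives the existence of a prime factorization. For uniqueness we follow Levi's argument for free semigroups [12]. Suppose that
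$$\Psi\circ\Phi=\tilde\Psi\circ\tilde\Phi=x+k,$$
where $\Phi=x+w$ and $\tilde\Phi=x+\tilde w$ are prime and $\dim U(\tilde w)\ge\dim U(w)$.

If $\tilde\Psi$ is the identity, then so is $\Psi$, and $\tilde\Phi=\Phi$. Otherwise, $\tilde w$ is a node of $U(k)$ by (14)–(16). By (13), it is not a node of $U(w)$. Therefore $\tilde w=w+h\circ\Phi$ for some $h$, that is, $\tilde\Phi=(x+h)\circ\Phi$. Primality gives $\tilde\Phi=\Phi$, and injectivity of $g\mapsto g\circ\Phi$ gives $\tilde\Psi=\Psi$. Induction on the number of solves completes the proof. ∎

We return to the coincidence of (2) and (3).

**Theorem 4.** *Let $\Phi$ have a scheme with at most two function values, two Jacobians and three solves. Suppose that $\Phi(x)-x_*=O(|x-x_*|^6)$ at every simple real zero of every real polynomial in one variable of degree at most five. Then $\Phi$ is method (2).*

**Proof.** *Step 1: the form of $\Phi$.* By Theorem 2, we may take the scheme to be minimal. Its first unknown is a nonzero multiple of $u$, so it uses $F(x)$ and $F'(x)$. In this proof, $F'(y)$ and $F(z)$ denote its other two evaluations. If one of them is absent, we take the corresponding point to be $x-u$. Put
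$$\tau=F'(x)^{-1}F'(y)-I,\qquad q=F'(x)^{-1}F(z).$$
For $j=2,3$, the $j$th equation expresses $(I+\kappa_j\tau)v_j$, for some constant $\kappa_j$, as a combination of $u$, $q$ and the $\tau v_i$ with $i<j$.

If $y$ or $z$ is not of the form $x-cu$ with constant $c$, then its evaluation occurs only in the third equation. The second equation must then contain the other evaluation, since $v_2$ is not a multiple of $u$. Consequently
$$y=x-\eta u-\mu q,\qquad z=x-H(\tau)u,\qquad x^+=z-R(\tau)q-G(\tau)u,\tag{17}$$
where $\eta,\mu$ are constants and $H,R,G$ are rational functions regular at $0$. The numerator of $G$ has degree at most two, and one of the following holds.

- **Case I.** $H$ is constant. If $\mu\ne0$, then $R$ is fractional linear.
- **Case II.** $H$ is nonconstant and fractional linear, $\mu=0$, and $R(\tau)=R(0)/(1+\kappa_3\tau)$.

Denote the Taylor coefficients of these functions at $0$ by $H_i,R_i,G_i$.

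*Step 2: order conditions.* Apply (17) at $x=0$ to $f(\xi)=-t+\xi+\sum_{i=1}^4c_i\xi^{i+1}$. With $a_i=c_it^i$ we have $f(tX)=tP(X)$, where
$$P(X)=X-1+a_1X^2+a_2X^3+a_3X^4+a_4X^5.$$
The zero near $0$ is $tX_*$ and the output is $tX^+$. Both $X_*$ and $X^+$ are power series in $a_1,\dots,a_4$. Give $a_i$ weight $i$, and define the weight of a series as the least weight of its terms.

The error of a scheme is analytic jointly in $x-x_*$ and the Taylor coefficients of $f$ at $x_*$. The assumed estimate is therefore locally uniform in those coefficients. So $t(X^+-X_*)=O(t^6)$ for all $c_i$, which means that
$$X^+-X_*\text{ has weight at least }5.\tag{18}$$

First take $P=X-1+\varepsilon p$ with $p\in\operatorname{span}(X^2,\dots,X^5)$. Let $\eta_0$ be the value of $y/t$ at $\varepsilon=0$. The terms linear in $\varepsilon$ have weight at most four, so (18) gives
$$p(1)=R_0\,p(H_0)-\gamma\,p'(\eta_0)\tag{19}$$
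for a constant $\gamma$ independent of $p$.

Suppose that $H_0\ne1$. The choice $p=X^2(X-H_0)(X-\eta_0)^2$ gives $\eta_0=1$. Next, $p=X^2(X-H_0)(X-1)$ gives $\gamma=0$. Then $p=X^2(X-H_0)$ contradicts (19). Hence $H_0=1$, and so $\eta_0=\eta$ and $G_0=0$.

If $\eta\ne0$, the vectors $(1,1,1)$ and $(2\eta,3\eta^2,4\eta^3)$ are independent. Thus (19) with $p=X^2,X^3,X^4$ gives $R_0=1$ and $\gamma\eta=0$, and this also holds when $\eta=0$. Since $H_0=R_0=1$, we have $\gamma=G_1$.

*Step 3: quadratic terms.* Writing $P[\cdot,\cdot]$ for the divided difference, we obtain from (17)
$$X^+-X_*=\delta E+G(\tau),\qquad \delta=H(\tau)-X_*,\qquad E=1-R(\tau)P[H(\tau),X_*],\tag{20}$$
where $\tau=P'(\eta-\mu P(1))-1$. Put
$$\ell_1=a_1+a_2,\qquad \ell_2=2a_1+3a_2,\qquad \ell=2\eta a_1+3\eta^2a_2.$$
For $a_3=a_4=0$, the linear parts of $\tau,\delta,E$ are $\ell$, $\ell_1+H_1\ell$ and $-(\ell_2+R_1\ell)$. Every quadratic monomial in $a_1,a_2$ has weight at most four, so these terms must cancel in (20).

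If $\eta=0$, this says that $\ell_1\ell_2=-2G_1\mu a_1\ell_1$, which is impossible. So $\eta\ne0$, $G_1=0$, and
$$(\ell_1+H_1\ell)(\ell_2+R_1\ell)=G_2\,\ell^2.$$
If $G_2\ne0$, then $\ell_1$ and $\ell_2$ would both be multiples of $\ell$. Hence $G_2=0$. Since the numerator of $G$ has degree at most two, $G\equiv0$. Thus the weights of $\delta$ and $E$ add up to at least five. Also, one of the two linear factors vanishes, so
$$\eta=1,\ R_1=-1,\qquad\text{or}\qquad \eta=\tfrac23,\ H_1=-\tfrac34.$$

*Step 4: the alternative $\eta=1$ is impossible.* Keep $a_3=a_4=0$. In Case II we have $R=1/(1+\tau)$, and the quadratic part of $E$ is $(a_1+3a_2)(\ell_1-H_1\ell_2)$. The cubic part of $\delta E$ is therefore
$$(a_1+3a_2)(\ell_1^2-H_1^2\ell_2^2).$$
Its $a_1^3$ coefficient vanishes only if $H_1^2=1/4$. Then its $a_1^2a_2$ coefficient is $-1$, contrary to (18).

In Case I, $\delta=1-X_*$ has weight one. So $1/R(\tau)$ and $P[1,X_*]$ agree through weight three. Modulo terms of weight at least four,
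$$P[1,X_*]=1+\ell_2-a_1^2-4a_1a_2+2a_1^3,\qquad \tau=\ell_2-2\mu a_1^2-8\mu a_1a_2.$$
Write $1/R=1+\tau+\kappa\tau^2+\cdots$. Comparing the coefficients of $a_1^2$ and $a_1a_2$ gives
$$-2\mu+4\kappa=-1,\qquad -8\mu+12\kappa=-4,$$
so $\kappa=0$ and $\mu=1/2$. As $\mu\ne0$, the function $R$ is fractional linear, and hence $1/R=1+\tau$. The coefficients of $a_1^3$ now give $0=2$.

*Step 5: the alternative $\eta=2/3$.* Here $H_1\ne0$, so Case II holds. The coefficient of $a_3$ in $\delta$ is $1+4H_1\eta^3=1/9$, so $\delta$ has weight at most three. Since $\ell=\frac43\ell_1$, the form $\ell_2+R_1\ell$ is nonzero, so $E$ has weight at most two. By (18), the weights are exactly three and two.

The vanishing of the $a_1^2$ term of $\delta$ gives $\frac{16}9H_2=2$. The vanishing of the $a_1$ term of $E$ gives $R_1=-3/2$. In Case II these values determine
$$H(\tau)=\frac{4+3\tau}{4+6\tau},\qquad R(\tau)=\frac{2}{2+3\tau}.$$
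With these functions, (17) is method (2). ∎

**Remark.**

1. By Theorem 2, all minimal formulas for a method are defined at the same points and generate the same sequences. They have the same ball of convergence, and no other scheme for the method has a larger one. A radius proved from any formula is valid for every minimal one.

2. No fixed dimension suffices in Theorem 1. Let $T_i=F'(x)^{-1}F'(x-iu)$ and
$$w=\sum_{\sigma\in S_{2d}}\operatorname{sgn}(\sigma)\,T_{\sigma(1)}\cdots T_{\sigma(2d)}\,u.$$
This standard polynomial vanishes on $d\times d$ matrices but not on $(d+1)\times(d+1)$ matrices [2]. Jacobians at the distinct points $x-iu$ can be prescribed freely. So adding $w$ to a method changes it, although no system in $\mathbb R^d$ shows the change. We do not claim that the dimension $s+s'$ is optimal.

3. Theorem 3 says that the methods form a free monoid. By standard facts about words [13, Chapter 1], two methods commute only if they are iterates of a single method.

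4. Three solves cannot be replaced by four in Theorem 4. Keep $y$ and $z$ from (2), and take $G=0$ and $R(\tau)=1-\frac32\tau/(1+\kappa\tau)$ in (17). Four solves suffice, and by (20) every real $\kappa$ gives order six on the polynomials of Theorem 4.

5. Matrix–vector products are not among the four costs, and Theorem 2 does not minimize them. Formulas with divided differences or with coefficients depending on the iterates lie outside our class.

## 3. Numerical Example

We apply the test to (3) and (2), with $y$ and $A$ as in Section 1. After sharing the first solve and normalizing as in (a2), the equations are
$$F'(x)v_1=F(x),\qquad Av_2=F(x),\qquad Av_3=F(x)+2F(\hat z),$$
$$Av_4+\tfrac34\big(F'(x)-F'(y)\big)v_1=F(x),\qquad Av_5=F(z).$$
Here $\hat z=x-\frac12(v_1+v_2)$ and $z=x-v_4$. The outputs are $x-\frac12(v_1+v_3)$ and $x-v_4-v_5$.

In the first round, the columns (5) span the same space as
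$$(1,1,1,1,0)^T,\quad(0,2,2,1,0)^T,\quad(0,0,1,0,0)^T,\quad(0,0,0,0,1)^T.$$
Their annihilator is spanned by $(\frac12,\frac12,0,-1,0)$. This is the row of $z-\hat z$, so these two points are merged.

In the second round, the last two columns are replaced by the single column $(0,0,2,0,1)^T$, and no further points merge. The difference of the outputs has the row $(-\frac12,0,-\frac12,1,1)$, which annihilates all three columns. Hence (2) and (3) are the same method.

For this method, $U(w)$ has the basis $v_1,v_2,v_3$. Indexing the variables by the evaluation points, we get
$$\Delta_\Phi=t_x\Big(\frac{3t_y-t_x}{2}\Big)^2.$$
So every scheme for (2) needs at least two function values, two Jacobians, two factorizations and three solves. Both (2) and (3) are minimal.

The polynomial $\Delta_\Phi$ is not a product of nonconstant polynomials in disjoint sets of variables. By (15) and (16), method (2) is prime. The same argument shows that Jarratt's step $x\mapsto z$ is prime.

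Finally, take $F(x)=x^2-1$ and $x=2$. Then $y=3/2$, $A=5/2$ and $z=\hat z=41/40$. Methods (2) and (3) both return $1.00475$, whereas (1) returns $0.525$.
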